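# Equivalence of TV and Second-Order TV Functionals - A Direct Proof via Explicit Test Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an elementary proof of the equivalence theorem of Benning, Brune, Burger and Müller: on a rectangle, total variation, its infimal convolution with second-order total variation, and second-order generalized total variation are equivalent norms on the BV functions with vanishing zeroth and first moments. The proof inserts one explicit tensor field, made of two one-dimensional antiderivatives, into the definition of the generalized total variation. It uses only calculus and dominated convergence. It also gives an explicit constant, whose dependence on the weight and on the side lengths is optimal up to an absolute factor. A second short construction, combined with the compact embedding of BV into $L^1$, gives the equivalence on bounded Lipschitz domains in every dimension.

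**Keywords** Total Variation, Generalized Total Variation, Infimal Convolution, Norm Equivalence

## 1 Introduction

Regularization by the total variation TV (cf. [ROF92]) preserves edges, but tends to turn smooth slopes into staircases. Two established remedies bring in second derivatives. One is the infimal convolution $\mathrm{ICTV}_\beta$ (cf. [CL97]). The other is the total generalized variation (cf. [BKP10]), for which we adopt the notation $\mathrm{GTV}_\beta$ of [BBBM12]. Both vanish on affine functions, and one would like to know that they otherwise control as much as TV does.

The main analytical result of Benning, Brune, Burger and Müller [BBBM12, Lemmas 1 and 4] says that they do. For a rectangle $\Omega\subset\mathbb R^2$ and a weight $\beta>0$ there is a constant $K$ such that

$$\mathrm{GTV}_\beta(u)\le \mathrm{ICTV}_\beta(u)\le \mathrm{TV}(u)\le K\,\mathrm{GTV}_\beta(u) \tag{1.1}$$

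for all $u\in \mathrm{BV}(\Omega)$ with

$$\int_\Omega u\,dx=0,\qquad \int_\Omega x\,u\,dx=0. \tag{1.2}$$

The difficulty lies in the last inequality of (1.1). The argument in [BBBM12] enlarges the class of test fields by density, adds skew-symmetric tensors, and appeals to regularity for Neumann problems. One of its estimates needs repair, as we explain in Section 2.3.

The simplest complete proof known to us is due to Bredies and Valkonen [BV11, Theorems 3.1 and 3.3, Proposition 4.1] and covers bounded Lipschitz domains. It uses Fenchel-Rockafellar duality to write $\mathrm{GTV}_\beta$ as a minimum over fields of bounded deformation. It then applies the Sobolev-Korn inequality for such fields (cf. [Tem85]) and two arguments by contradiction and compactness. For extensions to higher orders we refer to [BH14, BH20].

The aim of this paper is to prove (1.1) directly from the definitions. For a test function $\varphi$ on a rectangle we write down a compactly supported symmetric tensor field $q$ with

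$$\partial_1\varphi=\operatorname{div}^2q+c\,\rho'(x_1)\,\sigma(x_2),$$

such that $q$ and $\operatorname{div}q$ are bounded in terms of $\|\varphi\|_\infty$. Here $\rho$ and $\sigma$ are bump functions at our disposal. As $\rho$ tends to a parabola and $\sigma$ to a constant, the last term becomes affine, and (1.2) removes it.

The building blocks are classical. Integrating one variable at a time and correcting with a bump function is the usual proof of the Poincaré lemma with compact supports (cf. [BT82, §4]). The use of a parabola to exploit the first moments comes from [BBBM12]. Our contribution is to arrange the two antiderivatives in a symmetric tensor whose divergence contains no derivative of $\varphi$.

Section 2 contains the definitions and the whole proof of (1.1). The next two sections are supplements. Section 3 shows by two examples that our constant has the right order, and Section 4 treats bounded Lipschitz domains.

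## 2 Second-Order TV Functionals and their Equivalence

### 2.1 The Functionals (TV, ICTV and GTV)

Let $\Omega\subset\mathbb R^n$ be bounded and open, and let $\beta>0$. Throughout, $p$ denotes a vector field and $q$ a symmetric matrix field, both with entries in $C_0^\infty(\Omega)$, the smooth functions with compact support. We write

$$(\operatorname{div}q)_i=\sum_j\partial_jq_{ij},\qquad \operatorname{div}^2q=\operatorname{div}(\operatorname{div}q).$$

We work in the anisotropic setting, so $\|\cdot\|_\infty$ is the largest supremum norm of an entry. Any other choice of vector and matrix norms changes the functionals below by bounded factors, and hence affects only the constants in their equivalence.

For $u\in L^1(\Omega)$ define, with values in $[0,\infty]$,

$$\mathrm{TV}(u)=\sup_{\|p\|_\infty\le1}\int_\Omega u\operatorname{div}p\,dx,\qquad \mathrm{TV}^2(u)=\sup_{\|q\|_\infty\le1}\int_\Omega u\operatorname{div}^2q\,dx,$$

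$$\mathrm{GTV}_\beta(u)=\sup_{\|q\|_\infty\le\beta,\ \|\operatorname{div}q\|_\infty\le1}\int_\Omega u\operatorname{div}^2q\,dx .$$

The functional $\mathrm{ICTV}_\beta(u)$ appears in [BBBM12] in a primal and a dual form, namely

$$\inf_{u=v+w}\big(\mathrm{TV}(v)+\beta\,\mathrm{TV}^2(w)\big)\qquad\text{and}\qquad \sup_{\substack{\|p\|_\infty\le1,\ \|q\|_\infty\le\beta\\ \operatorname{div}p=\operatorname{div}^2q}}\int_\Omega u\operatorname{div}p\,dx. \tag{2.1}$$

Our results hold with either one as the definition, so we do not need their equality.

If $\mathrm{GTV}_\beta(u)<\infty$, then rescaling an arbitrary $q$ gives

$$\Big|\int_\Omega u\operatorname{div}^2q\,dx\Big|\le\max\Big\{\|\operatorname{div}q\|_\infty,\ \frac{\|q\|_\infty}{\beta}\Big\}\,\mathrm{GTV}_\beta(u). \tag{2.2}$$

### 2.2 Functional Estimates

We begin with the easy inequalities, which are [BBBM12, Lemma 1].

**Lemma 1 (Ordering)** *Every $u\in L^1(\Omega)$ satisfies $\mathrm{GTV}_\beta(u)\le\mathrm{ICTV}_\beta(u)\le\mathrm{TV}(u)$.*

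*Proof* Let $q$ be admissible for $\mathrm{GTV}_\beta$. If $u=v+w$, then

$$\int_\Omega u\operatorname{div}^2q\,dx=\int_\Omega v\operatorname{div}(\operatorname{div}q)\,dx+\int_\Omega w\operatorname{div}^2q\,dx\le\mathrm{TV}(v)+\beta\,\mathrm{TV}^2(w).$$

Also, the pair $(\operatorname{div}q,q)$ is admissible for the supremum in (2.1). This gives the first inequality for both forms. The second follows by taking $w=0$ in the infimum, or by dropping the constraints involving $q$ in the supremum. ∎

For the reverse estimate let $\Omega=(0,a)\times(0,b)$. Consider nonnegative functions $\rho\in C_0^\infty(0,a)$ and $\sigma\in C_0^\infty(0,b)$ with

$$\int_0^a\rho\,ds=\int_0^b\sigma\,dt=1,\qquad \rho\le\frac2a,\qquad|\rho'|\le\frac8{a^2},\qquad\sigma\le\frac2b. \tag{2.3}$$

**Lemma 2 (Test tensor)** *Let $\rho,\sigma$ be as above, let $\varphi\in C_0^\infty(\Omega)$ with $|\varphi|\le1$, and put $c=\int_\Omega\varphi\,dx$. There is a symmetric matrix field $q$ with entries in $C_0^\infty(\Omega)$ such that*

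$$\partial_1\varphi=\operatorname{div}^2q+c\,\rho'(x_1)\sigma(x_2),\qquad\|q\|_\infty\le\max\{a,b\},\qquad\|\operatorname{div}q\|_\infty\le4\max\{1,b/a\}.$$

*Proof* Put $m(x_2)=\int_0^a\varphi(s,x_2)\,ds$, so that $|m|\le a$ and $|c|\le ab$. Define

$$A(x)=\int_0^{x_1}\big(\varphi(s,x_2)-\rho(s)m(x_2)\big)\,ds,\qquad B(x_2)=\int_0^{x_2}\big(m(t)-c\,\sigma(t)\big)\,dt,$$

$$q=\begin{pmatrix}A&\tfrac12\rho(x_1)B(x_2)\\[2pt] \tfrac12\rho(x_1)B(x_2)&0\end{pmatrix}. \tag{2.4}$$

Both integrands are compactly supported and have integral zero over the full interval of integration. Hence $A\in C_0^\infty(\Omega)$ and $B\in C_0^\infty(0,b)$, so $q$ is compactly supported in $\Omega$. Differentiation gives

$$\operatorname{div}q=\Big(\varphi-\tfrac12\rho\,(m+c\sigma),\ \ \tfrac12\rho'B\Big), \tag{2.5}$$

$$\operatorname{div}^2q=\partial_1\varphi-\tfrac12\rho'(m+c\sigma)+\tfrac12\rho'(m-c\sigma)=\partial_1\varphi-c\,\rho'\sigma .$$

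For the bounds, set $\theta=\int_0^{x_1}\rho\,ds\in[0,1]$. Then

$$A(x)=(1-\theta)\int_0^{x_1}\varphi(s,x_2)\,ds-\theta\int_{x_1}^a\varphi(s,x_2)\,ds,$$

so $|A|\le a$. In the same way $|B|\le\int_0^b|m|\,dt\le ab$. By (2.3), the off-diagonal entries of $q$ are bounded by $b$, and the two components in (2.5) are bounded by $4$ and $4b/a$. ∎

**Theorem 1 (Equivalence of TV, ICTV and GTV)** *Let $\Omega=(a_1,b_1)\times(a_2,b_2)$ have side lengths $\ell\le L$, and let $\beta>0$. Then (1.1) holds for every $u\in L^1(\Omega)$ satisfying (1.2), with*

$$K=\max\Big\{\frac{8L}{\ell},\ \frac{2L}{\beta}\Big\}.$$

*Proof* By Lemma 1 only the last inequality remains, and we may assume $\mathrm{GTV}_\beta(u)<\infty$. Condition (1.2) says that $u$ is orthogonal to all affine functions. It is preserved by translations, so we may take $\Omega=(0,a)\times(0,b)$.

Let $\varphi\in C_0^\infty(\Omega)$ with $|\varphi|\le1$. Lemma 2 and (2.2) give

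$$\int_\Omega u\,\partial_1\varphi\,dx\le\frac K2\,\mathrm{GTV}_\beta(u)+c\int_\Omega u\,\rho'(x_1)\sigma(x_2)\,dx \tag{2.6}$$

for all $\rho,\sigma$ as in (2.3), where $c$ depends only on $\varphi$.

The functions $\rho_*(s)=6s(a-s)/a^3$ on $(0,a)$ and $\sigma_*=1/b$ on $(0,b)$ have integral one. They satisfy the bounds in (2.3) with $\frac32,6,1$ in place of $2,8,2$. Extend them by zero, which keeps the Lipschitz constant of $\rho_*$. Contract their supports slightly towards the midpoints, preserving the integrals, and mollify. This gives a sequence of pairs $\rho,\sigma$ as in (2.3) along which

$$\rho'(x_1)\sigma(x_2)\ \longrightarrow\ \frac{6(a-2x_1)}{a^3b}$$

pointwise and boundedly in $\Omega$. The limit is affine, so the last term in (2.6) tends to zero by dominated convergence. Hence

$$\int_\Omega u\,\partial_1\varphi\,dx\le\frac K2\,\mathrm{GTV}_\beta(u).$$

Exchanging the coordinates gives the same bound for $\partial_2\varphi$. For $\|p\|_\infty\le1$, apply the two bounds to $p_1$ and $p_2$ and add them. The supremum over $p$ yields $\mathrm{TV}(u)\le K\,\mathrm{GTV}_\beta(u)$. ∎

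Since TV vanishes only on constants, the three functionals are therefore equivalent norms on the subspace of $\mathrm{BV}(\Omega)$ defined by (1.2). The proof did not assume that $\mathrm{TV}(u)$ is finite.

### 2.3 Comparison with the Poisson Construction

The proof of Lemma 4 in [BBBM12], in the version of June 7, 2012, also converts a test field $p$ into a tensor. It takes $q=\frac12(\nabla w+\nabla w^T)$, where $w$ solves a Neumann problem $\lambda\Delta w=p$. It then needs a bound on

$$\operatorname{div}q=\tfrac12(\Delta w+\nabla\operatorname{div}w)$$

in terms of $\|\Delta w\|_\infty$. No such bound holds. Suppose $0\in\Omega$, let $\chi\in C_0^\infty(\Omega)$ equal one near $0$, and set

$$w=(\chi g_\varepsilon,0),\qquad g_\varepsilon=x_1x_2\log(|x|^2+\varepsilon^2),\qquad0<\varepsilon<1.$$

Since

$$\Delta g_\varepsilon=\frac{8x_1x_2}{|x|^2+\varepsilon^2}+\frac{4\varepsilon^2x_1x_2}{(|x|^2+\varepsilon^2)^2},$$

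the field $\Delta w$ is bounded uniformly in $\varepsilon$. It also has compact support and mean zero. However, $(\operatorname{div}q)_2(0)=\log\varepsilon$. The tensor (2.4) avoids this obstruction, because its divergence (2.5) involves only $\varphi$ and integrals of $\varphi$.

## 3 Explicit Examples

Two quadratic polynomials show that both terms in the constant of Theorem 1 are needed. The second example uses the fact that $\mathrm{GTV}_\beta$ allows an infinitesimal rotation to be subtracted from $\nabla u$ at no cost (cf. [BV11, PV15]).

**Proposition 1 (Order of the constant)** *In the setting of Theorem 1, let $K_*$ be the smallest constant for which (1.1) holds under (1.2). Then*

$$\frac K{16}\le\max\Big\{\frac L{2\ell},\ \frac L{4\beta}\Big\}\le K_*\le K.$$

*Proof* Only the middle inequality needs proof. We may take $\Omega=(-L/2,L/2)\times(-\ell/2,\ell/2)$. Both functions below satisfy (1.2).

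For $u=x_1^2-L^2/12$ we have $\mathrm{TV}(u)=|\Omega|L/2$. Every $q$ admissible for $\mathrm{GTV}_\beta$ satisfies

$$\int_\Omega u\operatorname{div}^2q\,dx=2\int_\Omega q_{11}\,dx\le2\beta|\Omega|.$$

Thus $K_*\ge L/(4\beta)$.

For $u=x_1x_2$ we have $\mathrm{TV}(u)=|\Omega|(L+\ell)/4$. The field $r=(-x_2,x_1)$ has a skew-symmetric gradient, so $\int_\Omega r\cdot\operatorname{div}q\,dx=0$. For admissible $q$ it follows that

$$\int_\Omega u\operatorname{div}^2q\,dx=-\int_\Omega(\nabla u-r)\cdot\operatorname{div}q\,dx\le\int_\Omega2|x_2|\,dx=\frac{|\Omega|\ell}2.$$

Thus $K_*\ge L/(2\ell)$. ∎

## 4 Lipschitz Domains

Duality and the Sobolev-Korn inequality can also be avoided on the domains considered in [BV11]. Here we use a tensor of rank one. The computation is a dual form of the classical one-dimensional estimate of a first derivative by the function and its second derivative (cf. [AF03, Chapter 5]).

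**Lemma 3 (Directional estimate)** *Let $U\subset\Omega$ be open, and let a Euclidean unit vector $e$ and a number $h>0$ satisfy $U+[0,h]e\subset\Omega$. For $u\in L^1(\Omega)$ and $\varphi\in C_0^\infty(U)$ with $|\varphi|\le1$,*

$$\int_\Omega u\,\partial_e\varphi\,dx\le\max\Big\{2,\frac h\beta\Big\}\,\mathrm{GTV}_\beta(u)+\frac3h\,\|u\|_{L^1}.$$

*Proof* The function $k(t)=1-3(t/h)^2+2(t/h)^3$ decreases from $1$ to $0$ on $[0,h]$. It satisfies $k'(0)=k'(h)=0$ and $\int_0^h|k''|\,dt=3/h$. Extend $\varphi$ by zero and put

$$\psi(x)=\int_0^hk(t)\,\varphi(x-te)\,dt,\qquad q=\psi\,e\otimes e.$$

The support of $q$ lies in the compact set $\operatorname{supp}\varphi+[0,h]e\subset\Omega$. Integration by parts in $t$ gives

$$\operatorname{div}q=e\,\partial_e\psi=e\Big(\varphi+\int_0^hk'(t)\,\varphi(\cdot-te)\,dt\Big),$$

$$\operatorname{div}^2q=\partial_e^2\psi=\partial_e\varphi+\int_0^hk''(t)\,\varphi(\cdot-te)\,dt.$$

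Hence $\|q\|_\infty\le h$, $\|\operatorname{div}q\|_\infty\le2$ and $|\operatorname{div}^2q-\partial_e\varphi|\le3/h$. Now apply (2.2). ∎

To remove the $L^1$ term we use the standard compactness theorem for BV (cf. [AFP00, Chapter 3]). It states that on a bounded Lipschitz domain, every sequence with $\|u_i\|_{L^1}+\mathrm{TV}(u_i)$ bounded has a subsequence converging in $L^1$.

**Theorem 2 (Equivalence on Lipschitz domains)** *Let $\Omega\subset\mathbb R^n$ be a bounded connected open set with Lipschitz boundary, and let $\beta>0$. There are constants $C$ and $K$, depending only on $\Omega$ and $\beta$, such that every $u\in L^1(\Omega)$ satisfies*

$$\mathrm{TV}(u)\le C\big(\mathrm{GTV}_\beta(u)+\|u\|_{L^1}\big), \tag{4.1}$$

*and every $u\in L^1(\Omega)$ with (1.2) satisfies (1.1).*

*Proof* For each point of $\overline\Omega$ there are an open neighbourhood $V$, a number $h>0$ and a basis of unit vectors $e_1,\dots,e_n$ with $(V\cap\Omega)+[0,h]e_i\subset\Omega$ for all $i$. This is clear at interior points. Near a boundary point, $\Omega$ is the region above a Lipschitz graph, and any basis sufficiently close to the upward direction will do.

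Cover $\overline\Omega$ by finitely many such sets $V_j$, with bases $(e_{ji})_i$. Choose a subordinate smooth partition of unity $(\chi_j)$. Given $\|p\|_\infty\le1$, expand $\chi_jp=\sum_i\varphi_{ji}e_{ji}$. The functions $\varphi_{ji}\in C_0^\infty(V_j\cap\Omega)$ are bounded independently of $p$, and

$$\operatorname{div}p=\sum_{j,i}\partial_{e_{ji}}\varphi_{ji}.$$

Applying Lemma 3 to each term gives (4.1).

By (4.1) and Lemma 1, it remains to show that $\|u\|_{L^1}\le C'\,\mathrm{GTV}_\beta(u)$ under (1.2). We use the usual argument, as in [BV11, Proposition 4.1]. If the estimate fails, there are $u_i$ satisfying (1.2) with $\|u_i\|_{L^1}=1$ and $\mathrm{GTV}_\beta(u_i)\to0$. By (4.1) and compactness, a subsequence converges in $L^1$ to some $u$ satisfying (1.2), with $\|u\|_{L^1}=1$.

Passing to the limit in (2.2) gives $\int_\Omega u\operatorname{div}^2q\,dx=0$ for every $q$. Thus the distributional Hessian of $u$ vanishes, and $u$ is affine because $\Omega$ is connected. By (1.2) it is orthogonal to itself, so $u=0$, a contradiction. ∎

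Theorem 2 includes the intervals and three-dimensional boxes for which [BBBM12] mentions the estimate without proof.

## 5 Conclusion and future directions

On a rectangle, the equivalence of TV, $\mathrm{ICTV}_\beta$ and $\mathrm{GTV}_\beta$ for functions with vanishing zeroth and first moments follows from the single test tensor (2.4). In the anisotropic setting the resulting constant is within a factor of 16 of the best one. On bounded Lipschitz domains, a tensor of rank one and the compactness theorem for BV suffice, although the constant is then no longer explicit.

We have considered only second-order functionals. It would be interesting to find equally short test tensors for higher orders, and to determine the exact constant for rectangles.
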